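# Near-Optimal Low-Rank Features for Online Learning on Graphs via Rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online node classifiers are often made scalable by keeping the bottom $d$ eigenvectors of the graph Laplacian. This choice is optimal for smooth real-valued signals, but class labels are discrete. We ask which $d$ features are best for labels, scoring a representation by its worst-case square loss per unit of cut weight. On graphs with $n$ nodes, eigenvectors can miss the optimum by a factor $\Omega(\sqrt n)$, and cluster indicators by a factor $\Omega(\log n)$. We prove that every weighted graph can be rewired in polynomial time so that fewer than $(1+\epsilon)d$ eigenvectors of the new graph come within $O(\epsilon^{-2}\sqrt{\log n})$ of the best of all $d$-dimensional representations. The factor does not depend on $d$. Its case $d=1$ is the Arora–Rao–Vazirani bound for sparsest cut, and on planar graphs the dependence on $n$ disappears. The features yield online mistake bounds under both full and bandit feedback.

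## 1 Introduction

Second-order online learning on graphs runs ridge regression on features derived from the Laplacian [Gu *et al.*, 2013; Gu and Han, 2014]. To limit the cost of a round, Yang *et al.* [2018] keep $d$ eigenvectors and justify this by the Eckart–Young theorem: the truncation is the best rank-$d$ approximation of the graph kernel. However, the learner has to approximate labels, and their features may be quite different. Laplacian methods are known to be suboptimal for piecewise constant signals on particular graphs [Herbster *et al.*, 2008; Sadhanala *et al.*, 2016], which leaves open what to use on a given graph at a given rank. Graph partitioning offers partial guidance. Even the sharp higher-order Cheeger inequality bounds the $k$-th eigenvalue from below only through the square of the $k$-way expansion [Lee *et al.*, 2014; Li, 2026]. Flows and semidefinite programs remove the square, at a loss of $O(\sqrt{\log n})$ for two parts [Arora *et al.*, 2009] and $O(\sqrt{\log n\log k})$ for small-set or $k$-way expansion [Arora *et al.*, 2013; Louis and Makarychev, 2014]. The closest work is that of Arora *et al.* [2013], who route a graph with a large $k$-th eigenvalue through the input graph and search its low eigenspace for a sparse cut. These results compare against expansion constants. To our knowledge, none compares against the best possible features.

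In this paper, we make that comparison. Among all graphs that can be routed through the input graph, we select one that maximizes the sum of its $k$ smallest Laplacian eigenvalues. We prove that its bottom $k-1$ eigenvectors compete with *every* representation of rank $d<k$, however it is constructed, within a factor $O\big((\tfrac{k}{k-d})^2\sqrt{\log n}\big)$. In particular, the $\sqrt{\log k}$ loss of the expansion-based guarantees does not occur for this problem. The proof turns a dual solution into a random family of cuts that no $d$-dimensional space can fit. We then derive mistake bounds for full and bandit feedback, and show on explicit graphs that the two standard representations do not have this guarantee.

**Notation.** We write $\mathbf 1_S$ for the indicator of a node set $S$ and $\|\cdot\|$ for the Euclidean norm. The Laplacian of a weighted graph $H$ is $\mathbf L_H$, with eigenvalues $0=\lambda_1(H)\le\dots\le\lambda_n(H)$. For a subspace $\mathcal U$, the orthogonal projection onto its orthogonal complement is $\mathbf Q_{\mathcal U}$.

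## 2 Framework of Low-Rank Node Classification

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and edge weights $w_{uv}>0$. Let $\mathrm{cut}_G(S)=\mathbf 1_S^\top\mathbf L_G\mathbf 1_S$ be the weight of the edges leaving $S$. A labeling $y:V\to[K]$ has classes $S_1,\dots,S_K$ and cut size $\Phi(y)=\frac12\sum_c\mathrm{cut}_G(S_c)$.

A rank-$d$ representation is a matrix $\mathbf X\in\mathbb R^{d\times n}$ whose column $\mathbf x_v$ describes node $v$. Let $\mathcal U\subseteq\mathbb R^V$ be its row space. With one-hot targets $\mathbf y_v$, the best linear model has loss

$$\min_{\mathbf W}\sum_{v\in V}\|\mathbf W^\top\mathbf x_v-\mathbf y_v\|^2=\sum_{c=1}^K\|\mathbf Q_{\mathcal U}\mathbf 1_{S_c}\|^2. \tag{1}$$

This is the comparator term in the regret bounds of online ridge regression, and no choice of update rule changes it.

### 2.1 The Best Low-Rank Representation

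**Definition 1** *For a subspace $\mathcal U\subseteq\mathbb R^V$, let $\beta(\mathcal U)\in[0,\infty]$ be the least $\beta$ such that*

$$\|\mathbf Q_{\mathcal U}\mathbf 1_S\|^2\le\beta\,\mathrm{cut}_G(S)\quad\text{for all }S\subseteq V,$$

*and $\beta(\mathcal U)=\infty$ if there is none. Let $\beta_d=\inf\{\beta(\mathcal U):\dim\mathcal U\le d\}$.*

Taking $S=V$ shows that $\beta(\mathcal U)$ is finite only if $\mathcal U$ contains the constants. In that case, Eq. (1) is at most $2\beta(\mathcal U)\Phi(y)$ for every labeling, with equality for some nonconstant two-class labeling. Thus $2\beta_d$ is the least worst-case loss per unit of cut weight that rank $d$ permits.

If all real vectors $\mathbf f$ were allowed in place of $\mathbf 1_S$, with $\mathbf f^\top\mathbf L_G\mathbf f$ in place of the cut, the bottom $d$ eigenvectors would be optimal, with value $1/\lambda_{d+1}(G)$ [Pinkus, 1985]. Indicators control a different class of functions. Write $\mathrm{TV}(\mathbf f)=\sum_{uv\in E}w_{uv}|f_u-f_v|$.

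**Lemma 1** *If $\beta(\mathcal U)<\infty$ and the entries of $\mathbf f$ lie in an interval of length $R$, then $\|\mathbf Q_{\mathcal U}\mathbf f\|^2\le\beta(\mathcal U)\,R\,\mathrm{TV}(\mathbf f)$.*

*Proof.* Let the interval be $[a,a+R]$. Then $\mathbf f=a\mathbf 1_V+\int_a^{a+R}\mathbf 1_{\{f>\theta\}}\,d\theta$. Since $\mathbf Q_{\mathcal U}\mathbf 1_V=\mathbf 0$, the Cauchy–Schwarz inequality gives

$$\|\mathbf Q_{\mathcal U}\mathbf f\|^2\le R\int_a^{a+R}\|\mathbf Q_{\mathcal U}\mathbf 1_{\{f>\theta\}}\|^2d\theta\le\beta(\mathcal U)R\int_a^{a+R}\mathrm{cut}_G(\{f>\theta\})\,d\theta .$$

The last integral equals $\mathrm{TV}(\mathbf f)$. □

## 3 Learning on a Rewired Graph

We first choose the new graph, then prove that its eigenvectors are nearly optimal, and finally use them online.

### 3.1 Optimization over Routable Graphs

A graph $H$ on $V$ with weights $H_{uv}\ge0$ is *routable* if one can simultaneously send $H_{uv}$ units of flow between every pair $\{u,v\}$ along paths of $G$, loading each edge $e$ by at most $w_e$. Flow that leaves a set must cross its boundary, so $\mathrm{cut}_H(S)\le\mathrm{cut}_G(S)$ for every $S$.

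Suppose that $\lambda_k(H)>0$, and let $\mathcal U_H$ be spanned by the bottom $k-1$ eigenvectors of $\mathbf L_H$. Then $\lambda_k(H)\|\mathbf Q_{\mathcal U_H}\mathbf 1_S\|^2\le\mathbf 1_S^\top\mathbf L_H\mathbf 1_S\le\mathrm{cut}_G(S)$, that is,

$$\beta(\mathcal U_H)\le1/\lambda_k(H). \tag{2}$$

The eigenvalue $\lambda_k(H)$ is not concave in $H$. As in work on reweighted eigenvalues [Kwok *et al.*, 2022], we therefore maximize a sum:

$$\mathrm{OPT}_k=\max_{H\text{ routable}}\ \sum_{i=1}^k\lambda_i(H). \tag{3}$$

The sum equals $\max\{k\theta-\mathrm{tr}(\mathbf M):\mathbf M\succeq\mathbf 0,\ \mathbf M\succeq\theta\mathbf I-\mathbf L_H\}$, and routability is a system of linear constraints on edge flows. Hence Eq. (3) is a semidefinite program of polynomial size. Algorithm 1 summarizes the construction, which runs in polynomial time up to the usual numerical precision.

**Algorithm 1** Features from a Rewired Graph

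> **Input:** Graph $G$ and an integer $2\le k\le n$.
> 1. Find a routable $H$ with $\sum_{i\le k}\lambda_i(H)\ge\mathrm{OPT}_k/2$.
> 2. Compute orthonormal eigenvectors of $\mathbf L_H$ for $\lambda_1(H),\dots,\lambda_{k-1}(H)$.
>
> **Output:** The matrix $\mathbf X\in\mathbb R^{(k-1)\times n}$ with these rows.

**Lemma 2** *There are vectors $\mathbf z_u\in\mathbb R^n$, $u\in V$, with Gram matrix $\mathbf Z$, and a shortest-path pseudometric $\rho$ on $G$, such that*

$$\mathbf Z\preceq\mathbf I,\qquad\mathrm{tr}(\mathbf Z)=k,\qquad\|\mathbf z_u-\mathbf z_v\|^2\le\rho(u,v)\ \ \forall u,v,\qquad\sum_{uv\in E}w_{uv}\rho(u,v)\le\mathrm{OPT}_k .$$

*Proof.* By Ky Fan's principle, $\sum_{i\le k}\lambda_i(H)$ is the minimum of $\mathrm{tr}(\mathbf L_H\mathbf Z)$ over $\mathbf 0\preceq\mathbf Z\preceq\mathbf I$ with $\mathrm{tr}(\mathbf Z)=k$. These matrices and the routable graphs both form compact convex sets. The minimax theorem therefore gives one such $\mathbf Z$ with $\max_H\mathrm{tr}(\mathbf L_H\mathbf Z)=\mathrm{OPT}_k$.

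Write $Z_{uv}=\langle\mathbf z_u,\mathbf z_v\rangle$. Then $\mathrm{tr}(\mathbf L_H\mathbf Z)=\sum_{\{u,v\}}H_{uv}\|\mathbf z_u-\mathbf z_v\|^2$, and maximizing this is a linear program over path flows. Its dual provides lengths $l_e\ge0$ with $\sum_ew_el_e=\mathrm{OPT}_k$, under which every $u$–$v$ path has length at least $\|\mathbf z_u-\mathbf z_v\|^2$. Let $\rho$ be the resulting distance. □

### 3.2 Near-Optimality at Every Rank

Fix $\mathbf z_u$ and $\rho$ from Lemma 2. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^n$, and put $\xi_u=\langle\mathbf g,\mathbf z_u\rangle$. The random function $\boldsymbol\xi$ has covariance $\mathbf Z\preceq\mathbf I$, so no subspace of small dimension captures it. To apply Lemma 1, we must replace it by functions of small total variation.

The next lemma does this with a Lipschitz envelope [McShane, 1934] from which the mean is subtracted. Lipschitz extension of Gaussian processes was used by Marcus and Pisier [1984]. The idea of exploiting the small variance of a local Gaussian maximum comes from the proof of the Arora–Rao–Vazirani theorem in [Barak and Steurer, 2016]. Set $\gamma=2\sqrt{\ln(2n)}\ge2$.

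**Lemma 3** *For every $\Lambda>0$ there is a random vector $\mathbf f$, determined by $\mathbf g$, such that for all $u,v\in V$,*

$$|f_u-f_v|\le2\Lambda\rho(u,v)\qquad\text{and}\qquad\mathbb E(f_u-\xi_u)^2\le\gamma^2/\Lambda^2 .$$

*Proof.* Define

$$Y_u=\max_{v\in V}\big(\xi_v-\Lambda\rho(u,v)\big),\qquad f_u=Y_u-\mathbb EY_u .$$

By the triangle inequality, $u\mapsto Y_u$ is $\Lambda$-Lipschitz for $\rho$. So is its expectation, which proves the first claim.

Since $\mathbb E\xi_u=0$, we have $\mathbb E(f_u-\xi_u)^2=\mathrm{Var}(\varphi(\mathbf g))$, where

$$\varphi(\mathbf g)=Y_u-\xi_u=\max_{v\in V}\big(\langle\mathbf g,\mathbf z_v-\mathbf z_u\rangle-\Lambda\rho(u,v)\big).$$

This function is piecewise linear. Almost everywhere its gradient is $\mathbf z_{v^*}-\mathbf z_u$ for a maximizer $v^*$. The choice $v=u$ gives the value $0$, and hence

$$\langle\mathbf g,\mathbf z_{v^*}-\mathbf z_u\rangle\ge\Lambda\rho(u,v^*)\ge\Lambda\|\mathbf z_{v^*}-\mathbf z_u\|^2 .$$

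For each $v$ with $\mathbf z_v\ne\mathbf z_u$, let $\zeta_v=\langle\mathbf g,\mathbf z_v-\mathbf z_u\rangle/\|\mathbf z_v-\mathbf z_u\|$. The last display gives $\|\nabla\varphi\|\le\max_v|\zeta_v|/\Lambda$, with the maximum read as $0$ if there is no such $v$.

Each $\zeta_v$ is standard normal, so $\mathbb Ee^{\zeta_v^2/4}=\sqrt2$. Jensen's inequality then gives $\mathbb E\max_v\zeta_v^2\le4\ln(\sqrt2\,n)\le\gamma^2$. The Gaussian Poincaré inequality, $\mathrm{Var}(\varphi)\le\mathbb E\|\nabla\varphi\|^2$, completes the proof. □

The norms $\|\mathbf z_u\|$ can span many scales. We separate them with smooth cutoffs, a standard device in multi-way partitioning. For $j\in\mathbb Z$, let $s_j=2^{j/2}$.

**Lemma 4** *There are functions $\psi_j:V\to[0,1]$, $j\in\mathbb Z$, such that:*

*(a) at each node at most two of them are nonzero, and $\sum_j\psi_j(u)^2$ is $1$ if $\mathbf z_u\neq\mathbf 0$ and $0$ otherwise;*

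*(b) if $\psi_j(u)\ne0$, then $s_j^2/2\le\|\mathbf z_u\|^2\le4s_j^2$;*

*(c) $|\psi_j(u)-\psi_j(v)|\le5\rho(u,v)/s_j^2$ for all $u,v$.*

*Proof.* Let $\tau(u)=\min_v\big(\|\mathbf z_v\|^2+\rho(u,v)\big)$, which is $1$-Lipschitz for $\rho$. For every $v$ we have $\|\mathbf z_u\|^2\le2\|\mathbf z_v\|^2+2\rho(u,v)$. Together with the choice $v=u$, this gives

$$\|\mathbf z_u\|^2/2\le\tau(u)\le\|\mathbf z_u\|^2 .$$

Set $\psi_j(u)=\cos\big(\frac\pi2(\log_2\tau(u)-j)\big)$ if $2^{j-1}<\tau(u)<2^{j+1}$, and $\psi_j(u)=0$ otherwise. Part (a) is the identity $\cos^2+\sin^2=1$, and (b) follows from the display. As a function of $\tau$, the cutoff is continuous with slope at most $(\pi/\ln2)2^{-j}\le5/s_j^2$, which gives (c). □

We can now prove the main result.

**Theorem 1** *For every connected weighted graph $G$ and all $1\le d<k\le n$, the graph $H$ of Algorithm 1 satisfies*

$$\beta(\mathcal U_H)\ \le\ \frac1{\lambda_k(H)}\ \le\ C\Big(\frac k{k-d}\Big)^2\sqrt{\ln(2n)}\ \beta_d ,$$

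*where $C$ is an absolute constant. One may take $C=2^{16}$.*

*Proof.* By Eq. (2), it suffices to prove the second inequality. Fix any $\mathcal U$ with $\dim\mathcal U\le d$ and $\beta=\beta(\mathcal U)<\infty$. Write $\mathbf Q=\mathbf Q_{\mathcal U}$, and set

$$\delta=(k-d)/k,\qquad\eta=\sqrt{\delta/32}.$$

All sums over $j$ below have finitely many nonzero terms.

*Step 1: the localized Gaussians are far from $\mathcal U$.* Let $\mathbf D_j=\mathrm{diag}(\psi_j)$ and $\boldsymbol\xi^j=\mathbf D_j\boldsymbol\xi$. By Lemmas 2 and 4(a), the matrix

$$\mathbf N=\sum_j\mathbb E\,\boldsymbol\xi^j(\boldsymbol\xi^j)^\top=\sum_j\mathbf D_j\mathbf Z\mathbf D_j$$

satisfies $\mathbf N\preceq\sum_j\mathbf D_j^2\preceq\mathbf I$ and $\mathrm{tr}(\mathbf N)=k$. The projection $\mathbf I-\mathbf Q$ has rank at most $d$, so

$$\sum_j\mathbb E\|\mathbf Q\boldsymbol\xi^j\|^2=k-\mathrm{tr}\big((\mathbf I-\mathbf Q)\mathbf N\big)\ge k-d=\delta k. \tag{4}$$

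*Step 2: bounded Lipschitz approximations are also far from $\mathcal U$.* Let $\mathbf f^j$ be given by Lemma 3 with $\Lambda=\gamma/(\eta s_j)$. Then

$$\mathbb E(f^j_u-\xi_u)^2\le\eta^2s_j^2. \tag{5}$$

Clip its entries to $[-B_j,B_j]$, where $B_j=2s_j/\eta$. Call the result $\tilde{\mathbf f}^j$, and put $\mathbf F^j=\mathbf D_j\tilde{\mathbf f}^j$. Clipping is $1$-Lipschitz, and $(|\xi_u|-B_j)_+\le\xi_u^2/(4B_j)$. Therefore

$$|\tilde f^j_u-\xi_u|\le|f^j_u-\xi_u|+\xi_u^2/(4B_j).$$

Suppose that $\psi_j(u)\ne0$. Then $(\mathbb E\xi_u^4)^{1/2}=\sqrt3\|\mathbf z_u\|^2\le4\sqrt3s_j^2$, so each term on the right has root mean square at most $\eta s_j$. By Lemma 4(b),

$$\mathbb E(\tilde f^j_u-\xi_u)^2\le4\eta^2s_j^2\le8\eta^2\|\mathbf z_u\|^2 .$$

Multiplying by $\psi_j(u)^2$ and summing over $u$ and $j$ gives $\sum_j\mathbb E\|\mathbf F^j-\boldsymbol\xi^j\|^2\le8\eta^2k=\delta k/4$. We combine this with Eq. (4), using the triangle inequality for the norm $(\sum_j\mathbb E\|\cdot\|^2)^{1/2}$, and obtain

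$$\sum_j\mathbb E\|\mathbf Q\mathbf F^j\|^2\ge\delta k/4. \tag{6}$$

*Step 3: their distance from $\mathcal U$ is controlled by $\mathrm{OPT}_k$.* By Lemmas 3 and 4(c),

$$|F^j_u-F^j_v|\le|\tilde f^j_u-\tilde f^j_v|+B_j|\psi_j(u)-\psi_j(v)|\le\frac{2\gamma+10}{\eta s_j}\rho(u,v)\le\frac{7\gamma}{\eta s_j}\rho(u,v). \tag{7}$$

For a fixed edge $uv$, the left side is nonzero for at most four values of $j$, by Lemma 4(a). The entries of $\mathbf F^j$ lie in an interval of length $4s_j/\eta$. Lemmas 1 and 2 now give

$$\sum_j\|\mathbf Q\mathbf F^j\|^2\le\beta\sum_j\frac{4s_j}\eta\mathrm{TV}(\mathbf F^j)\le\frac{112\,\beta\gamma}{\eta^2}\sum_{uv\in E}w_{uv}\rho(u,v)\le\frac{3584\,\beta\gamma}{\delta}\mathrm{OPT}_k. \tag{8}$$

Equations (6) and (8) imply $\mathrm{OPT}_k\ge\delta^2k/(14336\,\beta\gamma)$. Consequently,

$$\lambda_k(H)\ge\frac{\mathrm{OPT}_k}{2k}\ge\frac{\delta^2}{57344\,\beta\sqrt{\ln(2n)}} .$$

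Taking the infimum over $\mathcal U$ finishes the proof. □

**Remark.** For $0<\epsilon\le1$, the choice $k=\lceil(1+\epsilon)d\rceil$ uses fewer than $(1+\epsilon)d$ features and loses a factor $O(\epsilon^{-2}\sqrt{\log n})$. If this $k$ exceeds $n$, the whole space $\mathbb R^V$ meets the rank bound. Rewiring never gives a much weaker guarantee than truncation: $G$ is itself routable, so $\lambda_k(H)\ge\frac{k-d}{2k}\lambda_{d+1}(G)$.

**Discussion:** For $d=1$ the only subspace of finite score is that of the constants. Hence

$$\frac1{\beta_1}=\min_{\emptyset\ne S\subsetneq V}\frac{n\,\mathrm{cut}_G(S)}{|S|\,|V\setminus S|},$$

which is the uniform sparsest cut value. With $k=2$, Theorem 1 estimates this value within $O(\sqrt{\log n})$, and that case is due to Arora *et al.* [2009]. The new statement is that the same factor holds at every rank, against arbitrary subspaces. A smaller factor in Theorem 1 would improve their approximation ratio.

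On planar and other minor-free graphs, the same algorithm loses no function of $n$.

**Corollary 1** *If $G$ has no complete minor on $p$ nodes, then $1/\lambda_k(H)\le O\big(p^2(\frac k{k-d})^3\big)\beta_d$.*

*Proof.* For every $\Delta>0$, a shortest-path metric on such a graph has a random partition into sets of diameter at most $\Delta$ that separates any $u,v$ with probability $O(p^2)\rho(u,v)/\Delta$ [Klein *et al.*, 1993; Fakcharoenphol and Talwar, 2003; see Lee *et al.*, 2014, Theorem 2.5]. Edges of length zero may be contracted first.

Draw this partition independently of $\mathbf g$, with $\Delta=\eta^2s_j^2$, and pick one representative in each part. In Step 2, let $f^j_u$ be the value of $\boldsymbol\xi$ at the representative of $u$. Equation (5) holds by Lemma 2, so Eq. (6) is unchanged. Moreover,

$$\mathbb E|\tilde f^j_u-\tilde f^j_v|\le2B_j\cdot O(p^2)\rho(u,v)/\Delta=O(p^2/\eta^3)\,\rho(u,v)/s_j .$$

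Thus Eqs. (7) and (8) hold in expectation with $O(p^2/\delta)$ in place of $\gamma$. □

### 3.3 Online Learning with Full and Bandit Feedback

A labeling $y$ is fixed, and distinct nodes arrive in an adversarial order. After predicting $\hat y_t$, the learner observes either the label $y_t$ (full feedback) or only whether $\hat y_t=y_t$ (bandit feedback). Algorithm 2 runs one ridge regression per class on the $m=k-1$ features of Algorithm 1, in time $O(Km^2)$ per round. Its uniform exploration step follows Beygelzimer *et al.* [2019].

**Algorithm 2** Online Classification on the Rewired Graph

> **Initialize:** $\mathbf A^c=(m/n)\mathbf I$ and $\mathbf b^c=\mathbf 0$ for all $c\in[K]$.
>
> **For** each arriving node, with features $\mathbf x$:
> 1. Compute $\hat a^c=\mathbf x^\top(\mathbf A^c)^{-1}\mathbf b^c$ and $q^c=\mathbf x^\top(\mathbf A^c)^{-1}\mathbf x$ for all $c$.
> 2. *Full feedback:* predict $\arg\max_c\hat a^c$ and update every class.
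> 3. *Bandit feedback:* (i) if some $q^c>1$, predict such a $c$; (ii) otherwise, if $\max_c\hat a^c\ge\frac12$, predict a maximizer; (iii) otherwise, predict uniformly at random. Update only the predicted class.
>
> To update $c$, set $a^c=\mathbb I(y_t=c)$, add $\mathbf x\mathbf x^\top$ to $\mathbf A^c$, and add $a^c\mathbf x$ to $\mathbf b^c$.

**Theorem 2** *Let $J=m\log_2(1+n/m)$ and $\Gamma=m+2\Phi(y)/\lambda_k(H)$. The number $M$ of mistakes of Algorithm 2 satisfies $M\le J+4\Gamma$ under full feedback, and $\mathbb EM\le K(J+8\Gamma)$ under bandit feedback. In particular, for $k=2d\le n$,*

$$M=O\Big(d\log\frac nd+\sqrt{\log n}\ \beta_d\,\Phi(y)\Big)$$

*under full feedback, and $K$ times this bound holds in expectation under bandit feedback.*

*Proof.* We use a standard identity for ridge regression [Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013]. Before an update, the regularized loss of class $c$ is a quadratic with matrix $\mathbf A^c$. Adding the term $(a^c-\mathbf u^\top\mathbf x)^2$ raises its minimum over $\mathbf u$ by $(a^c-\hat a^c)^2/(1+q^c)$.

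We bound the final minimum by its value at $\mathbf u^c=\mathbf X\mathbf 1_{S_c}$. The rows of $\mathbf X$ are orthonormal, so $\sum_c\|\mathbf u^c\|^2\le n$. The nodes are distinct, so the square loss of $\mathbf u^c$ is at most $\|\mathbf Q_{\mathcal U_H}\mathbf 1_{S_c}\|^2$. By Eq. (2), on every run,

$$\sum_c\ \sum_{\text{updates of }c}\frac{(a^c-\hat a^c)^2}{1+q^c}\le\Gamma. \tag{9}$$

An update multiplies $\det\mathbf A^c$ by $1+q^c$, and $\mathbf A^c\preceq(1+m/n)\mathbf I$ throughout. Hence each class has at most $J$ updates with $q^c>1$.

Under full feedback all $q^c$ coincide. On a mistake, $\hat a^{\hat y_t}\ge\hat a^{y_t}$, so $(1-\hat a^{y_t})^2+(\hat a^{\hat y_t})^2\ge\frac12$. A mistake with $q^c\le1$ therefore contributes at least $\frac14$ to Eq. (9).

Under bandit feedback there are at most $KJ$ rounds of type (i). A mistake of type (ii) contributes at least $\frac18$ to Eq. (9). A round of type (iii) selects the true class with conditional probability $1/K$, and then also contributes at least $\frac18$. So the expected number of mistakes of types (ii) and (iii) is at most $8K\Gamma$. The last claim follows from Theorem 1. □

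**Remark.** Our optimality claim concerns the comparator loss (1) of fixed-rank models. Learners without a rank restriction can make fewer mistakes [Herbster *et al.*, 2008].

## 4 Comparison on Explicit Graphs

We report no experiments. Instead, we prove that eigenvectors of $G$ and cluster indicators both fail to satisfy Theorem 1, even with extra rank.

### 4.1 Eigenvectors of the Input Graph

**Proposition 1** *There are arbitrarily large unweighted trees with $\beta_3\le\sqrt n$ on which the span $\mathcal U$ of the bottom $d$ eigenvectors has $\beta(\mathcal U)\ge n/20$ for every $d\le\sqrt{n/2}$. Moreover, for a labeling with one cut edge, every learner that sees nodes only through these eigenvectors can be forced to make $n/20$ expected mistakes, even with full feedback.*

*Proof.* Let $\ell\ge9$ and $N=\lfloor\ell^2/7\rfloor$. To a root, attach $\ell$ paths of $\ell$ nodes by their ends, and two stars of $N$ nodes by their centers. Then $n=1+\ell^2+2N$, so $N\ge n/10$ and $\sqrt{n/2}\le\ell\le\sqrt n$.

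Consider the indicators of the two stars and of the remaining nodes. Approximate $\mathbf 1_S$ on each of these three parts by its value at the center or root. Every misfitted node has a cut edge on its path to that center or root, and each edge lies on at most $\ell$ such paths. Hence $\beta_3\le\ell$.

For each attached path, take the function equal to the distance from the root on that path and zero elsewhere. Every combination of these $\ell$ functions has Rayleigh quotient at most $3/\ell^2$, so $\lambda_\ell(G)\le3/\ell^2$.

A function that changes sign when the stars are swapped vanishes outside them. On a star with center value $a$ and leaf values $b_i$,

$$a^2+\sum_ib_i^2\le2N\Big(a^2+\sum_i(b_i-a)^2\Big).$$

Its Rayleigh quotient is thus at least $1/(2N)>3/\ell^2$. The swap commutes with $\mathbf L_G$, so the bottom $\ell$ eigenvectors have no antisymmetric part. Corresponding nodes of the two stars therefore have identical features.

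Give one star class $1$ and all other nodes class $2$. Each of the $N$ pairs contributes at least $\frac12$ to the squared distance of the star's indicator from $\mathcal U$. If each pair is presented consecutively in an independent random order, its first node is misclassified with probability at least $\frac12$. □

On this tree and labeling, Corollary 1 and Theorem 2 with $k=6$ give $O(\sqrt n)$ mistakes from five features.

### 4.2 Cluster Indicators

**Proposition 2** *On the hypercube with $n=2^r$ nodes, there is $d\le n^{0.47}$ with $\beta_d\le5/r$. In contrast, the indicators of any partition into at most $\sqrt n$ cells span a space $\mathcal U$ with $\beta(\mathcal U)\ge1/8$.*

*Proof.* The Laplacian has eigenvalue $2i$ with multiplicity $\binom ri$. For $d=\sum_{i\le r/10}\binom ri\le2^{0.47r}$, we get $\beta_d\le1/\lambda_{d+1}(G)\le5/r$.

Let $v$ be a uniformly random node and $P$ its cell. The conditional entropy of $v$ given $P$ is at least $r/2$ bits. By subadditivity, some coordinate $v_i$ has conditional entropy at least $\frac12$. Let $\pi=\Pr(v_i=1\mid P)$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$, so Jensen's inequality gives $\mathbb E\,\pi(1-\pi)\ge1/16$. For $S=\{v:v_i=1\}$, we obtain $\|\mathbf Q_{\mathcal U}\mathbf 1_S\|^2=n\,\mathbb E\,\pi(1-\pi)\ge n/16$, while $\mathrm{cut}_G(S)=n/2$. □

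Thus even the best partition can lose a factor $\Omega(\log n)$, which exceeds the loss in Theorem 1.

## 5 Conclusion and Future Work

We asked which low-rank representation of a graph is best for class labels. Our results are as follows: (i) the eigenvectors of a rewired graph, computable in polynomial time, are optimal among all representations up to a factor $1+\epsilon$ in rank and $O(\epsilon^{-2}\sqrt{\log n})$ in loss per unit of cut; (ii) on minor-free graphs the loss is independent of $n$; (iii) these features give mistake bounds under full and bandit feedback; (iv) neither spectral truncation nor clustering has the same guarantee. Directions that remain open include solving Eq. (3) in nearly linear time, removing the extra rank without a loss that grows with $d$, and finding the best features for the zero-one loss.

## References

[Arora *et al.*, 2009] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *JACM*, 56(2), 2009.

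[Arora *et al.*, 2013] S. Arora, R. Ge, and A. K. Sinop. Towards a better approximation for sparsest cut? In *FOCS*, 2013.

[Azoury and Warmuth, 2001] K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3), 2001.

[Barak and Steurer, 2016] B. Barak and D. Steurer. Proofs, beliefs, and algorithms through the lens of sum-of-squares. Lecture notes, 2016.

[Beygelzimer *et al.*, 2019] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

[Fakcharoenphol and Talwar, 2003] J. Fakcharoenphol and K. Talwar. An improved decomposition theorem for graphs excluding a fixed minor. In *RANDOM-APPROX*, 2003.

[Gu and Han, 2014] Q. Gu and J. Han. Online spectral learning on a graph with bandit feedback. In *ICDM*, 2014.

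[Gu *et al.*, 2013] Q. Gu, C. Aggarwal, J. Liu, and J. Han. Selective sampling on graphs for classification. In *KDD*, 2013.

[Herbster *et al.*, 2008] M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS*, 2008.

[Klein *et al.*, 1993] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.

[Kwok *et al.*, 2022] T. C. Kwok, L. C. Lau, and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. In *FOCS*, 2022.

[Lee *et al.*, 2014] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multi-way spectral partitioning and higher-order Cheeger inequalities. *JACM*, 61(6), 2014. arXiv:1111.1055.

[Li, 2026] Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369, 2026.

[Louis and Makarychev, 2014] A. Louis and K. Makarychev. Approximation algorithm for sparsest $k$-partitioning. In *SODA*, 2014.

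[Marcus and Pisier, 1984] M. B. Marcus and G. Pisier. Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. *Acta Mathematica*, 152, 1984.

[McShane, 1934] E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

[Pinkus, 1985] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[Sadhanala *et al.*, 2016] V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. In *NIPS*, 2016.

[Yang *et al.*, 2018] P. Yang, P. Zhao, and X. Gao. Bandit online learning on graphs via adaptive optimization. In *IJCAI*, 2018.

[Zhdanov and Kalnishkan, 2013] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013.
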